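# Spurious Minima of the Expected Reconstruction Error under an Exact Score: A Sharp Threshold and the Maximal Basin Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The purification method PurSAMERE minimizes the expected reconstruction error $\mathbb E\|\Xi+\sigma s(x+\sigma\Xi;\sigma)\|^2$ over the input $x$. It uses sharpness-aware minimization (SAM) to suppress spurious minima caused by errors in the score $s$. We ask whether an exact score would remove such minima, and show that it would not. In high dimension, an open set of datasets has local minima that stay arbitrarily many diameters away from the data at all small noise levels. A sample of size $n$ from any continuous density has $\Omega(n)$ persistent spurious minima. The cause is the coefficient of the noise target. If the target $\Xi$ is replaced by $\kappa\Xi$, these minima occur for every $\kappa>1/2$. For $0\le\kappa\le1/2$, every local minimizer, for every $n$-point dataset in $\mathbb R^d$, is within $6\sigma(d+\sqrt d\log n)$ of a data point. For the original objective, the widest persistent spurious basin has radius $(1+o(1))\sigma\sqrt{2\log n}$, and it can survive SAM with any smaller radius.

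## 1 Introduction

A purification defense moves a suspicious input toward the data before classifying it. Hoang, Krumscheid, Rauhut and Tempone [1] do this by local minimization of

$$R(x;\sigma)=\mathbb E\|\Xi+\sigma s(x+\sigma\Xi;\sigma)\|^2,\qquad \Xi\sim\mathcal N(0,I_d),$$

where $s$ is the score of the Gaussian-smoothed data distribution. They expand $R$ where the data density is smooth and positive, and they prove recovery of a mode inside a region where the score is affine. They associate spurious minima with approximation error in the learned score, and add SAM [2] to counter them.

These results do not describe $R$ away from the support of the data, which is where a purifier may well start. This leaves a basic question: *if the score is exact and the noise is small, must every local minimizer of $R$ be close to the data?*

For the smoothed density, the corresponding answer is yes. Its critical points lie in the convex hull of the data, and its modes lie within $\sigma\sqrt d$ of the data. We show that $R$ has neither property, and we identify the term responsible. There are three main results.

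- First, the exact objective has spurious minima that persist as $\sigma\to0$. They can lie far outside the convex hull, are stable under perturbation of the data, and occur in random samples. We also give a concrete example in dimension $2200$.
- Second, halving the noise target removes all of them, with a bound valid for every finite dataset and every noise level. No factor larger than $1/2$ does so.
- Third, we determine the maximal width of their basins, including the leading constant, and show that SAM with a smaller radius need not remove them.

## 2 Related works

**Minimizing a denoising loss over the input.** The closest work is [1]. Chen et al. [3] minimize a multi-scale diffusion loss over the input. That choice is supported by the fact that a suitable integral of the error over all noise levels gives the negative log-density [4]. Xu [5] shows that, as a function of the input distribution, denoising score matching differs from explicit score matching by a score-norm term. Up to normalization, $R$ is the risk function of a Bayes estimator, and identity (2) below is Stein's [6]. To our knowledge, no earlier work decides whether its local minimizers must be near the support.

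**Landscapes of smoothed densities.** Isotropic Gaussian mixtures can have more modes than components [7, 8]. We borrow the word "ghost" from this literature, although those extra modes disappear at small bandwidth. Zhou, Zhang and Wright [9] locate the local maxima of a multi-scale mixture near a data manifold, assuming a condition that makes distant critical points unstable. Theorem 1(i) concerns a different objective and assumes nothing about the geometry of the data.

**Scores at small noise.** The score of a finite dataset develops jumps along Voronoi faces [10]. Alieva et al. [11] prove support recovery for diffusion samplers by controlling visits to the set where the nearest data point is not unique. Brosse and Dalalyan [12] rescale by $\sigma$ near boundaries and corners of the support. We use the same rescaling at a positive distance from the support. Our widest basins use competition between two random codes, an idea familiar from the random energy model [13] and its application to empirical scores [14].

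## 3 Method

### 3.1 A family of reconstruction errors

Let $X$ have compact support $A\subset\mathbb R^d$, and let $Y_\sigma=X+\sigma\Xi$. We write $s(\cdot;\sigma)=\nabla\log p_{Y_\sigma}$ and

$$m(y)=\mathbb E[X\mid Y_\sigma=y]=y+\sigma^2s(y;\sigma).$$

By a *dataset* we mean the uniform distribution on a set $A$ of $n$ points. Its score is the exact minimizer of the denoising score matching loss on $A$. Unlabelled norms are Euclidean, and $B(x,r)$ is a closed ball.

For $\kappa\ge0$, define

$$R_\kappa(x;\sigma)=\mathbb E\|\kappa\Xi+\sigma s(x+\sigma\Xi;\sigma)\|^2,\qquad \gamma=2\kappa-1. \tag{1}$$

Thus $R=R_1$. Gaussian integration by parts gives

$$R_\kappa(x;\sigma)=\kappa^2d+\sigma^2\,\mathbb E\big[(\|s\|^2+2\kappa\operatorname{div}s)(x+\sigma\Xi)\big]. \tag{2}$$

The posterior covariance is $\sigma^2\nabla m$. Hence $Q(y)=\mathbb E[\|X-y\|^2\mid Y_\sigma=y]$ equals $\|m(y)-y\|^2+\sigma^2\operatorname{div}m(y)$, and

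$$R_\kappa(x;\sigma)=(\kappa^2-2\kappa)d+\mathbb E\big[(\sigma^{-2}Q+\gamma\operatorname{div}m)(x+\sigma\Xi)\big]. \tag{3}$$

At a mode $x$ of $p_{Y_\sigma}$ we have $m(x)=x$ and $\nabla m(x)\preceq I$. Therefore $\operatorname{dist}(x,A)^2\le Q(x)\le\sigma^2d$, as stated in the introduction.

**Definition.** A point $o\notin A$ is a *ghost* of $R_\kappa$ if, for every sufficiently small $\sigma$, the function $R_\kappa(\cdot;\sigma)$ has a local minimizer $x_\sigma$, and $x_\sigma\to o$ as $\sigma\to0$.

The objective is invariant under isometries and under joint rescaling of $X$, $x$ and $\sigma$. All our examples can therefore be placed inside $[0,1]^d$.

### 3.2 The small-noise profile away from the data

Write $Pf(z)=\mathbb Ef(z+\Xi)$. For a compact set $U$ of unit vectors, let $h_U(z)=\max_{u\in U}u\cdot z$ and $H_U=Ph_U$. The *profile* of $U$ is

$$G_U=2H_U-\gamma\Delta H_U=(2-\gamma)H_U+\gamma\,z\cdot\nabla H_U. \tag{4}$$

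The two expressions agree because homogeneity of $h_U$ gives $\Delta H_U(z)=\mathbb E[\Xi\cdot\nabla h_U(z+\Xi)]=H_U-z\cdot\nabla H_U$.

**Proposition 1 (Small-noise profile).** *Assume that, for some $c>0$, $\mathbb P(X\in B(a,r))\ge cr^d$ for all $a\in A$ and $r\le1$. Let $\operatorname{dist}(o,A)=1$ and $U=(A-o)\cap S^{d-1}$. As $\sigma\to0$,*

$$\sigma^{-1}-\sigma R_\kappa(o+\sigma z;\sigma)\longrightarrow G_U(z),$$

*locally uniformly in $z$, together with all derivatives.*

The proof is in Appendix A.1. Every dataset satisfies the assumption.

A strict local maximum of $G_U$ therefore produces a ghost. The term $2H_U$ measures progress toward the data and is convex. The term $\Delta H_U$ is a rescaled posterior variance, which is large where many data points compete to be nearest. For $\gamma>0$, entering such a region has a cost of the same order as the gain from approaching the data.

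### 3.3 A sharp threshold for spurious minima

**Theorem 1 (Threshold at $\kappa=1/2$).**

*(i) Let $0\le\kappa\le1/2$. For every dataset of $n$ points in $\mathbb R^d$ and every $\sigma>0$, every local minimizer $x$ of $R_\kappa(\cdot;\sigma)$ satisfies*

$$\operatorname{dist}(x,A)\le6\sigma\big(d+\sqrt d\,\log n\big).$$

*In particular, there are no ghosts.*

*(ii) Let $\kappa>1/2$ and $M\ge1$. For every $d\ge d_0(\kappa,M)$ there is a nonempty, open, similarity-invariant set $\mathcal O$ of $d$-simplices in $\mathbb R^d$ with the following properties. Each has circumradius greater than $M$ times its diameter. If $X$ satisfies the mass assumption of Proposition 1, and the points of $A$ nearest to $o$ are the vertices of a simplex in $\mathcal O$, then $o$ is a ghost. The minimizers $x_\sigma=o+O(\sigma)$ have positive definite Hessians.*

Taking $A$ to be the vertex set gives an open set of datasets with a ghost more than $M$ diameters away. The phenomenon does not require atoms: $X$ may instead be uniform on small balls that touch the circumsphere from outside at the vertices. Openness also shows that ghosts are typical.

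**Corollary 1 (Random samples).** *Let $\kappa>1/2$ and $d\ge d_0(\kappa,1)$. Draw $n$ independent points from a density on $\mathbb R^d$ that lies between two positive constants on some cube. There is $c>0$ such that, for large $n$, the resulting dataset has at least $cn$ ghosts with probability at least $1-e^{-cn}$.*

Both statements are proved in Appendix A.2. The dimension $d_0$ comes from a limiting argument, and we do not estimate it. In Corollary 1, how small $\sigma$ must be depends on the sample.

### 3.4 Basin width and sharpness-aware minimization

We now return to $\kappa=1$. The sharpness-aware objective of [1] is

$$R^{\varrho}(x;\sigma)=\max_{\|e\|\le\varrho}R(x+e;\sigma).$$

**Theorem 2 (Maximal width of a spurious basin).**

*(i) For a dataset of $n$ points in $\mathbb R^d$, put $L=\sqrt{1+2\log n}$ and $W=\min\{\sqrt d,L\}$. If $r>W$ and $x$ minimizes $R(\cdot;\sigma)$ over $B(x,r\sigma)$, then*

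$$\operatorname{dist}(x,A)\le\sigma\max\Big\{r,\ \frac{4L^2}{r-W}\Big\}.$$

*(ii) Let $0<\varepsilon<1$ and $r=(1-\varepsilon)\sqrt{2\log n}$. For all large $n$, there are a dataset of $n$ points in dimension $d\le C_\varepsilon\log n$ and a point $o\notin A$ such that, for all small $\sigma$:*

- *some $x_\sigma=o+O(\sigma)$ minimizes $R(\cdot;\sigma)$ over $B(x_\sigma,r\sigma)$;*
- *for every $0\le\varrho\le r\sigma$, there is a compact set within $O(\sigma)$ of $o$ on which $R^\varrho(\cdot;\sigma)$ attains its minimum only at interior points.*

The proof is in Appendix A.3. The bound $\sqrt{2\log n}$ is thus asymptotically exact, and the bound $\sqrt d$ is exact up to a constant factor.

## 4 Algorithm

Theorem 1 suggests a one-line change to PurSAMERE. Given a trained score $s_\theta$ and noise samples $\xi_1,\dots,\xi_N$, minimize

$$\frac1N\sum_{i=1}^N\big\|\tfrac12\xi_i+\sigma s_\theta(x+\sigma\xi_i;\sigma)\big\|^2 .$$

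This needs no retraining and has the same cost. By (2), it keeps the curvature term $\operatorname{div}s$ that [1] uses to favor concave regions, at half the weight. This is the largest weight for which no dataset has a ghost.

The guarantee applies to the exact score and the exact expectation, without the inner SAM maximization. We have not tested the change on trained networks.

## 5 An example

A cross-polytope and a hypercube, placed on two nearby latitudes of a sphere, already produce a ghost.

**Proposition 2.** *Let $k=2199$. For every sufficiently small $\epsilon>0$, the origin is a ghost of $R$ for the dataset*

$$A_\epsilon=\Big\{\big(\pm\sqrt{1-\epsilon^2}\,e_i,\,-\epsilon\big):i\le k\Big\}\cup\Big\{\big(\sqrt{(1-4\epsilon^2)/k}\;\omega,\,-2\epsilon\big):\omega\in\{\pm1\}^k\Big\}\subset\mathbb R^{2200}.$$

The proof is in Appendix A.4. The origin is at distance $1$ from every data point and lies outside their convex hull. Appending zero coordinates to the data adds $\|x^\perp\|^2/\sigma^2$ to $R$, where $x^\perp$ denotes the new coordinates of $x$. Ghosts therefore exist in every dimension $d\ge2200$, including the dimension $3072$ of the images used in [1].

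## 6 Conclusion

Spurious minima of the expected reconstruction error occur even with a perfect score. They come from a posterior-variance term with coefficient $2\kappa-1$, and for $\kappa\ge0$ they are absent from all datasets exactly when $\kappa\le1/2$. For the original objective, their basins can reach radius $(1+o(1))\sigma\sqrt{2\log n}$ and no more. These results concern local minima of the objective and make no claim about measured robust accuracy. The smallest dimension in which a ghost exists remains open.

## References

[1] V. Hoang, S. Krumscheid, H. Rauhut, R. Tempone. PurSAMERE: Reliable adversarial purification via sharpness-aware minimization of expected reconstruction error. arXiv:2602.06269, 2026.

[2] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[3] H. Chen et al. Robust classification via a single diffusion model. ICML, 2024.

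[4] X. Kong, R. Brekelmans, G. Ver Steeg. Information-theoretic diffusion. ICLR, 2023.

[5] T. Xu. Optimizing input of denoising score matching is biased towards higher score norm. arXiv:2511.11727, 2025.

[6] C. Stein. Estimation of the mean of a multivariate normal distribution. Ann. Statist. 9, 1981.

[7] M. Carreira-Perpiñán, C. Williams. On the number of modes of a Gaussian mixture. Scale-Space, 2003.

[8] H. Edelsbrunner, B. Fasy, G. Rote. Add isotropic Gaussian kernels at own risk: More and more resilient modes in higher dimensions. Discrete Comput. Geom. 49, 2013.

[9] X. Zhou, J. Zhang, S. J. Wright. An optimization framework for denoising generation. arXiv:2611.22202, 2026.

[10] K. Sarkar. Score shocks: The Burgers equation structure of diffusion generative models. arXiv:2604.07404, 2026.

[11] A. Alieva, G. Iyer, A. Novikov, L. Ryzhik. Support recovery of diffusion models under the manifold hypothesis. arXiv:2611.18738, 2026.

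[12] N. Brosse, A. S. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514, 2026.

[13] B. Derrida. Random-energy model: An exactly solvable model of disordered systems. Phys. Rev. B 24, 1981.

[14] G. Biroli, T. Bonnaire, V. De Bortoli, M. Mézard. Dynamical regimes of diffusion models. Nat. Commun. 15, 2024.

[15] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[16] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.

## A Theoretical analysis

We use four standard facts.

- **(F1)** If $f_k\to f$ almost everywhere and $|f_k(y)|\le C(1+\|y\|)$, then $Pf_k\to Pf$ locally uniformly with all derivatives. This follows by differentiating the Gaussian kernel and applying dominated convergence.
- **(F2)** We have $\operatorname{Var}f(\Xi)\le\mathbb E\|\nabla f(\Xi)\|^2$. Also, $0\le\mathbb E\max_{i\le n}u_i\cdot\Xi\le\sqrt{2\log n}$ for unit vectors $u_i$.
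- **(F3)** Suppose that differentiable convex functions $f_k$ converge pointwise to a finite function $f$ on an open convex set, and that $x_k\to x$ in this set. Then $\operatorname{dist}(\nabla f_k(x_k),\partial f(x))\to0$ [15, Theorem 24.5].
- **(F4)** For a Lipschitz map $f:\mathbb R^d\to\mathbb R^d$, the Maurey–Pisier inequality [16] gives $\mathbb E\|f(\Xi)-\mathbb Ef(\Xi)\|\le\frac\pi2\mathbb E\|\nabla f(\Xi)\|_F$.

A *nondegenerate maximum* is a critical point with negative definite Hessian. Such points persist under perturbations that are small in $C^2$.

### A.1 Proof of Proposition 1

Take $o=0$ and $\sigma\le1$. Put

$$\ell_\sigma(a,y)=a\cdot y-\frac{\|a\|^2-1}{2\sigma},\qquad \psi_\sigma(y)=\sigma\log\mathbb E\,e^{\ell_\sigma(X,y)/\sigma}.$$

Since $\|a-\sigma y\|^2=1+\sigma^2\|y\|^2-2\sigma\ell_\sigma(a,y)$, the posterior at $\sigma y$ has density $e^{(\ell_\sigma-\psi_\sigma)/\sigma}$ with respect to the law of $X$. Let $q_\sigma(y)$ be the posterior mean of $\ell_\sigma(X,y)$. Then

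$$m(\sigma y)=\nabla\psi_\sigma(y),\qquad Q(\sigma y)=1+\sigma^2\|y\|^2-2\sigma q_\sigma(y).$$

Nonnegativity of relative entropy gives $\psi_\sigma\le q_\sigma\le\max_{a\in A}\ell_\sigma(a,\cdot)$. The last function is at most $C\|y\|$ and tends to $h_U$, by compactness of $A$.

For a lower bound, choose $u\in U$ with $u\cdot y=h_U(y)$ and restrict the expectation to $B(u,\sigma^2)$. This gives

$$\psi_\sigma(y)\ge h_U(y)-\sigma^2\|y\|-2\sigma+\sigma\log(c\sigma^{2d}).$$

Hence $\psi_\sigma$ and $q_\sigma$ both tend to $h_U$, with a uniform linear bound. By (3),

$$\sigma^{-1}-\sigma R_\kappa(\sigma z;\sigma)=2Pq_\sigma(z)-\gamma\Delta P\psi_\sigma(z)-\sigma\big(\|z\|^2+(\kappa-1)^2d\big).$$

Now apply (F1). ∎

### A.2 Theorem: Threshold at $\kappa=1/2$

We first fix notation for a dataset with $\sigma=1$. Let

$$\psi(y)=\log\sum_{a\in A}e^{a\cdot y-\|a\|^2/2},$$

and let $S(y)\in[0,\log n]$ be the entropy of the posterior at $y$. Then $m=\nabla\psi$, the posterior covariance is $\nabla^2\psi\succeq0$, and

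$$Q(y)=\|y\|^2-2\psi(y)+2S(y)\le\operatorname{dist}(y,A)^2+2\log n. \tag{5}$$

Let $\tilde X$ be a draw from the posterior at $y=\Xi$, and set

$$T=\mathbb E\Delta\psi(\Xi)=\mathbb E\|\tilde X-m(\Xi)\|^2=\mathbb E[\Xi\cdot\tilde X]. \tag{6}$$

Part (ii) rests on two lemmas. The first creates a local maximum for four points by penalizing two of their cells. The second realizes these penalties by splitting each of the two points into a cluster.

**Lemma 1.** *Let $\gamma>0$ and $M\ge1$. There are affinely independent unit vectors $U=\{u_1,\dots,u_4\}\subset\mathbb R^3$ with $\operatorname{diam}U<1/M$, numbers $w_3,w_4>0$, and a point $z^*$ with the following properties. Put $C_j=\{z:u_j\cdot z=h_U(z)\}$ and $\pi_j=P\mathbf 1_{C_j}$. Let $\lambda_j$ be the barycentric coordinates of the origin with respect to $U$. Then:*

*(a) $F=G_U-\gamma w_3\pi_3-\gamma w_4\pi_4$ has a nondegenerate maximum at $z^*$;*

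*(b) $\gamma\pi_j(z^*)+2\lambda_j<0$ for $j=3,4$.*

**Lemma 2.** *Let $\gamma>0$ and $M\ge1$. For all large $d$, there is a set $U'$ of $d+1$ affinely independent unit vectors in $\mathbb R^d$ such that $\operatorname{diam}U'<1/M$ and $G_{U'}$ has a nondegenerate maximum.*

#### A.2.1 Proofs

**Proof of Theorem 1(i).** Normalize to $\sigma=1$ and $x=0$. Here $-1\le\gamma\le0$. By (3) and (5),

$$R_\kappa(z;1)=\text{const}+\|z\|^2-2P\psi(z)+2PS(z)+\gamma\Delta P\psi(z).$$

Let $T'=\mathbb E[\Xi^\top\nabla^2\psi(\Xi)\,\Xi]\ge0$. Integration by parts gives

$$\Delta^2P\psi(0)=T'-T,\qquad \nabla\Delta P\psi(0)=\mathbb E[\nabla^2\psi(\Xi)\,\Xi].$$

By Cauchy–Schwarz for the form $\nabla^2\psi$, the last vector has norm at most $\sqrt{TT'}$. Since $|2S-\log n|\le\log n$, we also have

$$\|2\nabla PS(0)\|=\big\|\mathbb E[(2S(\Xi)-\log n)\Xi]\big\|\le\log n,$$

$$2\Delta PS(0)=\mathbb E\big[(2S(\Xi)-\log n)(\|\Xi\|^2-d)\big]\le\sqrt{2d}\,\log n.$$

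At a local minimum, $\Delta R_\kappa(0;1)\ge0$. Therefore

$$T+|\gamma|T'\le(2-|\gamma|)T+|\gamma|T'\le b:=2d+\sqrt{2d}\,\log n.$$

In particular, $T\le b$ and $|\gamma|\sqrt{TT'}\le b/2$. The condition $\nabla R_\kappa(0;1)=0$ now gives

$$\|\mathbb Em(\Xi)\|\le\tfrac12\log n+\tfrac14b.$$

Finally, use (6), (F4) and $\|\nabla^2\psi\|_F\le\Delta\psi$:

$$\operatorname{dist}(0,A)\le\mathbb E\|\tilde X\|\le\sqrt T+\tfrac\pi2T+\|\mathbb Em(\Xi)\|\le3b.$$

The last step uses $\sqrt b\le b/\sqrt2$ and $\log n\le b/\sqrt2$. Since $3b\le6(d+\sqrt d\log n)$, the claim follows. ∎

**Proof of Theorem 1(ii).** Normalize each simplex so that its circumsphere is $S^{d-1}$. Let $\mathcal O$ consist of the simplices whose normalized vertex set has diameter less than $1/M$ and has a profile with a nondegenerate maximum. This set is similarity-invariant, and it is nonempty by Lemma 2. The normalized vertices depend continuously on the simplex, so $\mathcal O$ is open by (F1). Proposition 1 turns a nondegenerate maximum of the profile into the required minimizers. ∎

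**Proof of Corollary 1.** Divide the cube into $\lceil n^{1/d}\rceil^d$ equal subcubes. Call a subcube good if it contains exactly $d+1$ samples, and these form a simplex in $\mathcal O$ whose closed circumball lies in the interior of the subcube. By Theorem 1(ii), each good subcube has a ghost in its interior.

Since $\mathcal O$ is open and similarity-invariant, each subcube is good with probability at least

$$\binom n{d+1}\Big(\frac{c_1}n\Big)^{d+1}\Big(1-\frac{c_2}n\Big)^n\ge c_3>0$$

for large $n$. Changing one sample changes the number of good subcubes by at most $2$. McDiarmid's inequality completes the proof. ∎

**Proof of Lemma 1.**

*Step 1: two points.* Fix a small $\alpha>0$, and put

$$a=\sin2\alpha,\quad \bar u=(0,0,\cos2\alpha),\quad u_1=\bar u+ae_1,\quad u_2=\bar u-ae_1.$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The profile of $\{u_1,u_2\}$ is

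$$G_{12}(z)=2\bar u\cdot z+2a\Gamma(z_1),\qquad \Gamma(t)=\mathbb E|t+\Xi_1|-\gamma\phi(t).$$

We have $\Gamma'=2\Phi-1+\gamma t\phi$ and $\Gamma''=(2+\gamma-\gamma t^2)\phi$. Since $\gamma>0$, we can fix $t_0>0$ with $\Gamma'(t_0)>0$ and $\Gamma''(t_0)<0$. Let

$$g=\tfrac12\nabla G_{12}(t_0e_1)=\bar u+a\Gamma'(t_0)e_1.$$

This point lies on the line through $u_1$ and $u_2$.

*Step 2: two more points.* Put

$$u_4=(0,\sin\alpha,\cos\alpha),\qquad \nu_4=u_4-\bar u,\qquad \nu_3=g-J\nu_4.$$

Since $u_1\cdot\nu_4>0$, for large $J$ we have $u_1\cdot\nu_3<0$ and $\nu_3\cdot\nu_4<0$. Define the unit vector

$$u_3=u_1+\zeta\nu_3,\qquad \zeta=-2\,u_1\cdot\nu_3/\|\nu_3\|^2>0.$$

As $J\to\infty$, $\|u_3-u_1\|\to2u_1\cdot\nu_4/\|\nu_4\|=O(\alpha)$. We can therefore fix $\alpha$, and then $J$, so that $\operatorname{diam}U<1/M$.

The vectors $e_1,\bar u,\nu_4$ are linearly independent, and hence so are $e_1,\nu_3,\nu_4$. Thus $U$ is affinely independent. The identity $0=g-(u_3-u_1)/\zeta-J(u_4-\bar u)$ shows that

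$$\lambda_3=-1/\zeta<0,\qquad\lambda_4=-J<0. \tag{7}$$

*Step 3: a direction far from $C_3$ and $C_4$.* Choose $v$ with $v\cdot e_1=0$ and $v\cdot\nu_3=v\cdot\nu_4=-1$. Then

$$u_1\cdot v=u_2\cdot v>\max\{u_3\cdot v,\,u_4\cdot v\}. \tag{8}$$

We claim that, for $j=3,4$, the point of $C_j$ nearest to $v$ is $v_j=v+\nu_j/\|\nu_j\|^2$. This point is the projection of $v$ onto the half-space $\{z:\nu_j\cdot z\ge0\}\supset C_j$, so it suffices to check that $v_j\in C_j$.

- At $v_4$ we have $e_1\cdot v_4=\nu_4\cdot v_4=0$ and $\nu_3\cdot v_4<0$. Hence $u_4\cdot v_4=u_1\cdot v_4=u_2\cdot v_4>u_3\cdot v_4$.
- At $v_3$ we have $\nu_3\cdot v_3=0$, $e_1\cdot v_3>0$ and $\nu_4\cdot v_3<0$. Hence $u_3\cdot v_3=u_1\cdot v_3>\bar u\cdot v_3>\max\{u_2\cdot v_3,u_4\cdot v_3\}$.

Now take $z=\Lambda v+te_1$ and let $\Lambda\to\infty$. The following limits are uniform for $t$ near $t_0$. By (8), $h_U(\Lambda v+\cdot)-\Lambda\bar u\cdot v\to h_{\{u_1,u_2\}}$. Fact (F1) gives

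$$\nabla G_U(z)\to2\bar u+2a\Gamma'(t)e_1,\quad \nabla^2G_U(z)\to2a\Gamma''(t)e_1e_1^\top,\quad \pi_3(z),\pi_4(z)\to0. \tag{9}$$

Moreover, $\nabla\log\pi_j(z)=\mathbb E[\Xi\mid z+\Xi\in C_j]$. The conditional density of $(z+\Xi)/\Lambda$ is proportional to $e^{-\Lambda^2\|y-z/\Lambda\|^2/2}$ on $C_j$, which is a closed convex cone with nonempty interior. By Laplace's method, its mean tends to $v_j$. Consequently,

$$\eta_j:=\Lambda^{-1}\nabla\log\pi_j(z)\to\nu_j/\|\nu_j\|^2,\qquad j=3,4. \tag{10}$$

*Step 4: a critical point.* By (9) and (10), $\det(\nabla G_U(z),\eta_3,\eta_4)$ converges to a nonzero multiple of $\Gamma'(t)-\Gamma'(t_0)$. This limit changes sign at $t_0$, so the determinant vanishes at some $t_\Lambda\to t_0$. At $z^*=\Lambda v+t_\Lambda e_1$ we can therefore write

$$\nabla G_U(z^*)=f_3\eta_3+f_4\eta_4.$$

Since $g=\nu_3+J\nu_4$, we have $f_3\to2\|\nu_3\|^2$ and $f_4\to2J\|\nu_4\|^2$. For large $\Lambda$, set $w_j=f_j/(\gamma\Lambda\pi_j(z^*))>0$. Then $\nabla F(z^*)=0$.

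*Step 5: the Hessian.* At $z^*$,

$$\nabla^2\pi_j/\pi_j=\mathbb E[\Xi\Xi^\top\mid z^*+\Xi\in C_j]-I\succeq\Lambda^2\eta_j\eta_j^\top-I.$$

For large $\Lambda$, it follows that

$$\nabla^2F(z^*)\preceq\nabla^2G_U(z^*)-f_3\eta_3\eta_3^\top-f_4\eta_4\eta_4^\top+\frac{f_3+f_4}{\Lambda}I.$$

The right side tends to a combination of $e_1e_1^\top$, $\nu_3\nu_3^\top$ and $\nu_4\nu_4^\top$ with strictly negative coefficients. This limit is negative definite, which proves (a) for large $\Lambda$. Part (b) follows from (7) and (9). ∎

**Proof of Lemma 2.** Fix the objects of Lemma 1, and put $w_1=w_2=0$. Write $d=N_3+N_4+1$ with $|N_3-N_4|\le1$, and use coordinates

$$(x,y_3,y_4)\in\mathbb R^3\oplus\mathbb R^{N_3-1}\oplus\mathbb R^{N_4-1}.$$

For $j=3,4$, let $V_j$ be the vertex set of a regular simplex inscribed in the unit sphere of $\mathbb R^{N_j-1}$, and let $Z_j=\max_{v\in V_j}v\cdot\Xi$. Then $\mathbb EZ_j\to\infty$ as $d\to\infty$, while $\operatorname{Var}Z_j\le1$. Put $\epsilon_j=w_j/\mathbb EZ_j$ and $c_j=(1-\epsilon_j^2)^{1/2}$, so that $\epsilon_jZ_j\to w_j$ in $L^2$. Define

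$$U'=\{u_1,u_2\}\cup(c_3u_3+\epsilon_3V_3)\cup(c_4u_4+\epsilon_4V_4).$$

These are $d+1$ unit vectors, with diameter less than $1/M$ for large $d$. An affine dependence among them must have constant coefficients on each cluster. It would thus give an affine dependence among $u_1,u_2,c_3u_3,c_4u_4$, which is impossible for large $d$.

The set $U'$ is invariant under permutations of $V_3$ and of $V_4$. At points $(x,0,0)$, the gradient of $G_{U'}$ in $y_j$ therefore vanishes. The Hessian there is block diagonal, and its $y_j$ block is a multiple of the identity. It suffices to find a nondegenerate maximum in $x$ at which both partial Laplacians $\Delta_{y_j}G_{U'}$ are negative.

*The $x$ block.* By affine independence, there are $x_w\in\mathbb R^3$ and $c\in\mathbb R$ with $u_j\cdot x_w+w_j=c$ for all four $j$. Put $\hat H(x)=c+H_U(x-x_w)$ and $\hat\pi_j(x)=\pi_j(x-x_w)$. Then $\nabla\hat H=\sum_j\hat\pi_ju_j$.

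The function $H_{U'}(\cdot,0,0)$ is the Gaussian smoothing in $\mathbb R^3$ of

$$x\mapsto\mathbb E\max\{u_1\cdot x,\ u_2\cdot x,\ c_3u_3\cdot x+\epsilon_3Z_3,\ c_4u_4\cdot x+\epsilon_4Z_4\}.$$

This function tends to $\max_j(u_j\cdot x+w_j)=c+h_U(x-x_w)$. By (F1) and (4), with convergence of all derivatives,

$$G_{U'}(x,0,0)\to(2-\gamma)\hat H+\gamma\,x\cdot\nabla\hat H=2c+F(x-x_w).$$

Hence $G_{U'}(\cdot,0,0)$ has nondegenerate maxima $x_d\to x^*=x_w+z^*$.

The gradient of the limit is $\sum_j(2\hat\pi_j+\gamma\,x\cdot\nabla\hat\pi_j)u_j$. It vanishes at $x^*$, and its coefficients sum to $2$. By uniqueness of barycentric coordinates,

$$2\hat\pi_j(x^*)+\gamma\,x^*\cdot\nabla\hat\pi_j(x^*)=2\lambda_j. \tag{11}$$

*The $y_j$ blocks.* Integration by parts in $y_j$ gives

$$\Delta_{y_j}H_{U'}(x,0,0)=\mathbb E\big[\epsilon_jZ_j\,\mathbf 1\{\text{cluster }j\text{ attains }h_{U'}((x,0,0)+\Xi)\}\big].$$

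By (F1) in the variable $x$, this tends to $w_j\hat\pi_j(x)$ with all derivatives. Differentiating (4), we obtain at $(x,0,0)$

$$\Delta_{y_j}G_{U'}=(2+\gamma)\Delta_{y_j}H_{U'}+\gamma\,x\cdot\nabla_x\Delta_{y_j}H_{U'}.$$

By (11), its value at $x_d$ tends to $w_j(\gamma\pi_j(z^*)+2\lambda_j)$. This is negative by Lemma 1(b). ∎

### A.3 Theorem: Maximal width of a spurious basin

The lower bound uses finite sets whose smoothed support functions are nearly radial on a large ball.

**Lemma 3.** *For $0<\beta<1$, there are sets $V_k\subset S^{k-1}$ with $|V_k|=\lceil(1-\beta^2)^{-k/2}\rceil$ such that, as $k\to\infty$,*

$$\sup_{\|y\|\le\beta\sqrt k}\Big|H_{V_k}(y)-\beta\sqrt{k+\|y\|^2}\Big|=o(\sqrt k).$$

#### A.3.1 Proofs

**Proof of Theorem 2(i).** Take $\sigma=1$. We first show that, for every $x$, with $D=\operatorname{dist}(x,A)$,

$$D^2-WD\le R(x;1)\le D^2+WD+4L^2. \tag{12}$$

Translate so that $x=0$, use the notation of (6), and put $\rho^2=\mathbb E\|\tilde X\|^2\ge D^2$. Then $R(0;1)=\mathbb E\|m(\Xi)\|^2=\rho^2-T$.

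Write each $a\in A$ as $\|a\|u_a$ with $\|u_a\|=1$, and let $Z=\max_au_a\cdot\Xi$. By (F2) and $|Z|\le\|\Xi\|$, we have $\mathbb EZ^2\le W^2$. Thus $T\le\mathbb E[Z\|\tilde X\|]\le W\rho$. This proves the lower bound in (12) when $D\ge W$. For $D<W$ it follows from $R\ge0$.

By (5),

$$\rho^2-2T+d=\mathbb EQ(\Xi)\le D^2+d+2\log n.$$

Hence $\rho^2-2W\rho\le D^2+L^2$, so $\rho\le D+3L$. It follows that

$$R(0;1)=(\rho^2-2T)+T\le D^2+L^2+W(D+3L),$$

which proves (12).

Now let $x$ be as in the theorem, and suppose that $D\ge r$. Move a distance $r$ from $x$ toward a nearest data point. The new point is at distance $D-r$ from $A$, so (12) gives

$$D^2-WD\le(D-r)^2+W(D-r)+4L^2.$$

Equivalently, $(r-W)(2D-r)\le4L^2$. Since $2D-r\ge D$, the claim follows. ∎

**Proof of Theorem 2(ii).**

*Step 1: construction.* Fix a small $\alpha>0$, and set

$$\alpha_1=\alpha,\quad\alpha_2=\alpha+\alpha^2,\quad b_1=\alpha^2,\quad b_2=\alpha^2+\tfrac12\alpha^3,\quad\tau_0=2/\alpha.$$

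Let $c_j=(1-b_j^2)^{1/2}$. Take $V_k^{(j)}$ from Lemma 3 with parameter $\beta_j=\alpha_j/c_j>\alpha$, and define

$$U_k=\{(c_jv,-b_j):v\in V_k^{(j)},\ j=1,2\}\subset S^k.$$

Rescale by setting $H_k(y,\tau)=k^{-1/2}H_{U_k}(\sqrt k\,y,\sqrt k\,\tau)$, and define $G_k$ from $G_{U_k}$ in the same way. Since $\gamma=1$,

$$G_k=H_k+y\cdot\nabla_yH_k+\tau\partial_\tau H_k.$$

Put $q(t)=\sqrt{1+t^2}$. Before rescaling, the maximum over each of the two layers has variance at most $1$, by (F2). Lemma 3 therefore gives, uniformly for $\|y\|\le\beta_1$ and $\tau\in\mathbb R$,

$$H_k(y,\tau)=\max_{j=1,2}\{\alpha_jq(\|y\|)-b_j\tau\}+o(1).$$

Call layer $j$ active at $(t,\tau)$ if it attains this maximum for $\|y\|=t$. Only layer 1 is active when $\tau>\tau_0q(t)$, and only layer 2 is active when $\tau<\tau_0q(t)$. Define

$$g_j(t,\tau)=\alpha_j\big(2q(t)-1/q(t)\big)-2b_j\tau.$$

Apply (F3) to the convex functions $(t,\tau)\mapsto H_k(te^{(k)},\tau)$, where $e^{(k)}$ is any sequence of unit vectors. This yields the following statement.

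> $(*)$ If $\|y_k\|\to t\le\alpha$ and $\tau_k\to\tau$, then $G_k(y_k,\tau_k)$ is bounded, and each of its limit points is a convex combination of the values $g_j(t,\tau)$ of the active layers.

On the region $t\le\alpha$, $|\tau-\tau_0|\le4\alpha$, direct substitution gives

$$g_1=-3\alpha+O(\alpha^3),\qquad g_2=-3\alpha-\alpha^2+O(\alpha^3).$$

For small $\alpha$, we thus have on this region

$$\sup g_2<\inf g_1. \tag{13}$$

*Step 2: locating the maximizers.* For $0\le\rho\le\alpha-\alpha^2$, let $G_k^\rho(z)=\min_{B(z,\rho)}G_k$, and put

$$\tau(\rho)=\max_{0\le e\le\rho}\Big\{\tau_0q(e)+\sqrt{\rho^2-e^2}\Big\}\in[\tau_0,\tau_0+2\alpha],$$

$$K_\rho=\{(y,\tau):\|y\|\le\alpha-\rho,\ |\tau-\tau(\rho)|\le\alpha\}.$$

Balls of radius $\rho$ centred in $K_\rho$ stay in the region of (13). We claim that every point maximizing $G_k^\rho$ over $K_\rho$ up to an error $1/k$ is within $o(1)$ of $(0,\tau(\rho))$, uniformly in $\rho$.

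To prove this, take such points $(y_k,\tau_k)$ for radii $\rho_k$. Pass to a subsequence along which $\rho_k\to\rho$, $\|y_k\|\to t$ and $\tau_k\to\tau$. We must show that $t=0$ and $\tau=\tau(\rho)$.

For $0<\delta<\alpha$, the ball of radius $\rho_k$ centred at $(0,\tau(\rho_k)+\delta)$ lies in the set $\{(y',\tau'):\tau'\ge\tau_0q(\|y'\|)+\delta\}$. The function $g_1$ increases in $t\geq 0$ and decreases in $\tau$. Using $(*)$ and then letting $\delta\to0$, we obtain

$$\liminf G_k^{\rho_k}(y_k,\tau_k)\ge g_1(0,\tau(\rho)+\rho). \tag{14}$$

Let $e$ attain the maximum that defines $\tau(\rho)$. The balls centred at $(y_k,\tau_k)$ contain points whose radial and last coordinates tend to $(t+e,\ \tau-\sqrt{\rho^2-e^2})$. By $(*)$, (13) and (14), layer 1 must be active there. Convexity of $q$ then gives

$$\tau-\tau(\rho)\ge\tau_0\big(q(t+e)-q(e)\big)\ge\tau_0\big(q(t)-1\big). \tag{15}$$

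Next, evaluate $G_k$ at the top points $(y_k,\tau_k+\rho_k)$ of these balls. By $(*)$, (13) and (14), $g_1(t,\tau+\rho)\ge g_1(0,\tau(\rho)+\rho)$. Writing $q=q(t)$ and using (15), we get

$$3\alpha(q-1)\ge\alpha(2q-1/q-1)\ge2b_1\big(\tau-\tau(\rho)\big)\ge4\alpha(q-1).$$

Hence $t=0$ and $\tau=\tau(\rho)$, which proves the claim.

*Step 3: return to $R$.* Given a large $n$, let $k$ be the largest integer with $2\lceil(1-\beta_2^2)^{-k/2}\rceil\le n$. Then

$$2\log n=k\alpha^2(1+O(\alpha))+O(1).$$

If $\alpha$ is small in terms of $\varepsilon$, this gives $(\alpha-\alpha^2)\sqrt k\ge r$ and $d=k+1\le C_\varepsilon\log n$. Complete $U_k$ to a dataset of $n$ points by adding points of norm greater than $1$, and take $o=0$.

By Proposition 1, for small $\sigma$ the function

$$z\mapsto k^{-1/2}\big(\sigma^{-1}-\sigma R(\sigma\sqrt k\,z;\sigma)\big)$$

is within $1/(2k)$ of $G_k$ on the whole region of (13). Let $\varrho=\sigma\sqrt k\,\rho$. By Step 2, every minimizer of $R^\varrho(\cdot;\sigma)$ over $\sigma\sqrt kK_\rho$ is within $\frac12\alpha^2\sigma\sqrt k$ of the centre of that set. It is therefore an interior point. For $\rho=0$, the set also contains the ball of radius $(\alpha-\alpha^2)\sigma\sqrt k\ge r\sigma$ around the minimizer. Both assertions follow. ∎

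**Proof of Lemma 3.** Let $V=\{v_1,\dots,v_N\}$ consist of $N=\lceil(1-\beta^2)^{-k/2}\rceil$ independent uniform points on $S^{k-1}$. For a unit vector $e$ and fixed $0<t<1$, the spherical cap estimate is

$$\mathbb P(v_1\cdot e\ge t)=(1-t^2)^{k/2+o(k)}.$$

Fix a small $\delta>0$. Below, $c>0$ depends only on $\beta$ and $\delta$, and $r_y=\sqrt{k+\|y\|^2}$.

*Lower bound.* For fixed $e$, the probability that $h_V(e)<\beta-\delta$ is at most $\exp(-e^{ck})$. Take a union bound over a $\delta$-net of the sphere with $e^{O(k)}$ points. With probability tending to one, $h_V\ge(\beta-2\delta)\|\cdot\|$. By (F2), this implies $H_V(y)\ge(\beta-2\delta)(r_y-1)$ for every $y$.

*Upper bound.* Fix $\|y\|\le\beta\sqrt k$, and put

$$f(v)=\mathbb P_\Xi\big(v\cdot(y+\Xi)>(\beta+2\delta)r_y,\ \ \|y+\Xi\|\le(1+\delta)r_y\big).$$

Since $(\beta+2\delta)/(1+\delta)>\beta$, the cap estimate gives $N\,\mathbb Ef(v_1)\le e^{-ck}$. Since $v\cdot y\le\beta r_y$, we also have $f(v)\le\mathbb P(\Xi_1>2\delta\sqrt k)\le e^{-ck}$ for every $v$.

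The independent variables $e^{ck}f(v_i)$ thus lie in $[0,1]$, and their means sum to at most $1$. The exponential Markov inequality gives

$$\mathbb P\Big(\sum_if(v_i)>\tfrac14\Big)\le\exp\big(2-\tfrac14e^{ck}\big).$$

With probability tending to one, $\sum_if(v_i)\le1/4$ holds simultaneously for all $y$ in a $\delta\sqrt k$-net of $B(0,\beta\sqrt k)$ with $e^{O(k)}$ points. For these $y$, Chebyshev's inequality gives

$$\mathbb P_\Xi\big(h_V(y+\Xi)>(\beta+2\delta)r_y\big)\le\tfrac14+\frac1{\delta^2k}<\tfrac12.$$

By (F2), the mean and median of $h_V(y+\Xi)$ differ by at most $1$. Hence $H_V(y)\le(\beta+2\delta)r_y+1$ on the net. Since $H_V$ is $1$-Lipschitz, the error on the whole ball is $O(\delta\sqrt k)$. Letting $\delta\to0$ sufficiently slowly completes the proof. ∎

### A.4 Proof of Proposition 2

For $y\in\mathbb R^k$ and $\tau>0$, define

$$\mathcal H(y,\tau)=\mathbb E\max\big\{\|y+\Xi\|_\infty-\tau,\ \ k^{-1/2}\|y+\Xi\|_1-2\tau\big\}.$$

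Let $\mathcal D=y\cdot\nabla_y+\tau\partial_\tau$ and $\mathcal G=(1+\mathcal D)\mathcal H$. The function $\mathcal H/\tau$ is the Gaussian smoothing, with variance $\tau^{-2}$, of a fixed Lipschitz function, evaluated at $y/\tau$. Hence $\mathcal H$ and $\mathcal G$ are real analytic.

As $\epsilon\to0$, $H_{A_\epsilon}(y,\tau/\epsilon)\to\mathcal H(y,\tau)$. By (F3) and (4), $G_{A_\epsilon}(y,\tau/\epsilon)\to\mathcal G(y,\tau)$ locally uniformly. It suffices to show that $\mathcal G$ has a strict local maximum. Indeed, for small $\epsilon$ there is then a compact set on which $G_{A_\epsilon}$ attains its maximum only at interior points, and Proposition 1 applies.

*Along the axis.* Put $Z=\|\Xi\|_\infty$, $V=k^{-1/2}\|\Xi\|_1-Z$ and $\mu=\mathbb EV$. For $k=2199$,

$$\mathbb EZ\le\sqrt{2\log(2k)}<4.1,\qquad \mu>\sqrt{2k/\pi}-4.1>33.3.$$

The gradient of $V$ is a difference of two unit vectors with nonnegative inner product, so $\operatorname{Var}V\le2$. Cantelli's inequality gives

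$$\mathbb P(V>\mu+3)\le\tfrac2{11},\qquad\mathbb P(V>\mu-3)\ge\tfrac9{11}.$$

On the axis $y=0$,

$$\mathcal G(0,\tau)=\mathbb EZ+\mathbb E(V-\tau)_+-\tau\,\mathbb P(V>\tau)-2\tau.$$

Therefore

$$\mathcal G(0,\mu+3)-\mathcal G(0,\mu-3)\ge-6+\tfrac9{11}(\mu-3)-\tfrac2{11}(\mu+3)-12=\tfrac7{11}\mu-21>0.$$

Also, $\mathcal G(0,\tau)\to-\infty$ as $\tau\to\infty$. So $\mathcal G(0,\cdot)$ has a local maximum at some $\tau^*>\mu-3>30$, and this maximum is strict by analyticity.

*Transverse directions.* Invariance under signed permutations shows that $\nabla_y\mathcal G(0,\tau)=0$ and that $\nabla_y^2\mathcal G(0,\tau)$ is a multiple of the identity. As in (4), homogeneity gives $\Delta_y\mathcal H=(1-\mathcal D)\mathcal H$. Hence

$$\Delta_y\mathcal G=(3+\mathcal D)(1-\mathcal D)\mathcal H=(3-\mathcal D)\mathcal H-\mathcal D\mathcal G.$$

At $(0,\tau^*)$ we have $\mathcal D\mathcal G=0$, and so

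$$\begin{aligned}\Delta_y\mathcal G(0,\tau^*)&=3\,\mathbb EZ+3\,\mathbb E(V-\tau^*)_++\tau^*\mathbb P(V>\tau^*)-2\tau^*\\&\le12.3+3(3+\sqrt2)-30<0.\end{aligned}$$

Thus $\mathcal G(y,\tau)\le\mathcal G(0,\tau)-c\|y\|^2$ near $(0,\tau^*)$ for some $c>0$. The point $(0,\tau^*)$ is a strict local maximum of $\mathcal G$. ∎
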